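# Provably Divergent and Provably Fast Multiplier Updates for Gate Sizing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gate sizers based on Lagrangian relaxation commonly multiply each multiplier by a power of its timing criticality and then restore flow conservation proportionally. We prove that this heuristic can fail on convex instances, even with an exact sizing oracle. On an RC circuit with two sizable gates it does not converge to the optimum, for almost every initialization and every fixed sequence of exponents that obeys a given bound and has infinite sum. On a larger feasible circuit, started from multipliers that are small relative to the power coefficients, it misses the cycle time by an arbitrary factor in every iteration. This second result extends to discrete libraries and to a broad class of adaptive rules.**

**We then show that changing one line repairs the heuristic: arrival times are propagated by a multiplier-weighted mean instead of a maximum. On feasible continuous instances with posynomial delays and linear power, the sizes then converge to the optimum for all exponents in (0, 1] with infinite sum. With exponent 1 and uniform initial path weights, their geometric mean is a $(1+\epsilon)$-approximation in power and delay after $O(\epsilon^{-1}\log(|\mathscr P|\hat U/\epsilon))$ iterations. Here $|\mathscr P|$ is the number of timing paths and $\hat U$ is the ratio of maximum to minimum power.**

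***Index Terms*—Gate sizing, Lagrangian relaxation, multiplicative weights, convergence, static timing analysis**

## I. Introduction

Gate sizing asks for gate sizes of minimum power that meet a given cycle time. With continuous sizes and RC delays it is a convex problem in the logarithms of the sizes [8]. Chen, Chu and Wong [3] solved it by Lagrangian relaxation, with multipliers that form a flow in the timing graph and are updated by projected subgradient steps.

Later sizers kept this framework but changed the update. Following Tennakoon and Sechen [16], [17], they run a static timing analysis and scale each multiplier according to its criticality. They then distribute the outflow of each vertex proportionally over its incoming edges. Variants of this scheme drive leading academic and industrial tools [9], [11], [12], [14]. To our knowledge, it has not been determined whether the scheme solves even the convex problem.

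The closest result is due to Daboul, Hähnle, Held and Schorr [6]. They analyze a different multiplicative method, based on resource sharing with one resource per timing path, and offer it as partial support for the heuristics. Their method makes $O(\rho\hat U\epsilon^{-2}\log|\mathscr P|)$ oracle calls for each power budget in a binary search, where $\rho$ is the problem width. In a second bound, the number of timing edges replaces $\rho\hat U$.

In this paper we analyze the heuristic itself. Our contributions are:

- **Divergence.** For each bound on the exponents there is a strictly feasible circuit with two sizable gates on which the heuristic fails to converge to the optimum from almost every start. No fixed exponent sequence with infinite sum avoids this, however small its terms (Theorem 2).
- **Unbounded error.** Consider any rule that reacts to slacks as the heuristic does, up to a bounded and possibly adaptive distortion. On a suitable feasible circuit and from small initial multipliers, one path misses the cycle time by a prescribed factor in every iteration. The library may be continuous or discrete (Theorem 4).
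- **A repair.** With mean arrival times and exponents at most 1, the same loop solves every feasible continuous instance with posynomial delays and linear power. It needs no step size tuning and no binary search. Its iteration bound is almost linear in $1/\epsilon$ and does not involve the width (Theorems 8 and 10).

Several ingredients come from other fields. The cycling in Theorem 4 is modeled on Shapley's example for fictitious play [13]. Flow-weighted means of path lengths appear in Gallager's routing algorithm [10]. For delays that never change, the repaired update of the splitting ratios is reward-weighted regression [7], whose convergence is studied in [15], [2]. In gate sizing, the delays respond to the multipliers in every iteration. Our convergence proof uses a telescoping argument in the tradition of [1], [5].

Section II states the problem and the algorithm. Sections III and IV contain the counterexamples, and Section V analyzes the repaired update. We close with a comparison to resource sharing and with open questions.

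## II. Problem formulation

### A. Gate Sizing

Let $G=(V,E)$ be an acyclic timing graph without isolated vertices. Its sources are the inputs $V_{\rm in}$, its sinks are the outputs $V_{\rm out}$, and $\mathscr P$ is the set of input-output paths. A size vector $x\in X$ determines a value $power(x)>0$ and edge delays $delay_e(x)>0$, which add up to path delays $delay_P(x)$. For a cycle time $T$ we want to find

$$\mathrm{OPT}:=\min\{power(x): x\in X,\ delay_P(x)\le T\ \ \forall P\in\mathscr P\}.$$

An instance is *strictly feasible* if some $x\in X$ satisfies all these constraints strictly. In an *RC instance*, power is linear with positive coefficients, and an edge leaving gate $g$ has delay

$$\kappa_e+\frac{\alpha_e}{x_g}+\sum_{g'}\Big(\beta_{eg'}+\frac{\gamma_{eg'}}{x_g}\Big)x_{g'}. \tag{1}$$

The sum runs over the gates driven by $g$, and all coefficients are nonnegative. Gates of fixed size are absorbed into the coefficients.

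### B. The Multiplicative Update

The multipliers form a positive flow $\lambda\in\mathbb R^E_{>0}$ from $V_{\rm in}$ to $V_{\rm out}$. Let $\mu_w$ be the flow entering $w$, and let $p_e:=\lambda_e/\mu_w$ for $e=(v,w)$. A path $P$ ending in $o$ has weight $\lambda_P:=\mu_o\prod_{e\in P}p_e$. These weights decompose the flow, so the Lagrange function is

$$\begin{aligned}L(\lambda,x)&:=power(x)+\sum_{e\in E}\lambda_e\,delay_e(x)-T\sum_{o\in V_{\rm out}}\mu_o\\&=power(x)+\sum_{P\in\mathscr P}\lambda_P\,(delay_P(x)-T).\end{aligned}$$

In particular, $dual(\lambda):=\min_{x\in X}L(\lambda,x)\le\mathrm{OPT}$.

**Algorithm 1** Multiplicative multiplier update

**Input:** A positive flow $\lambda$, exponents $k_0,k_1,\ldots>0$, and a mode, MAX or MEAN.

For $t=0,1,\ldots$ do:

1. Compute a minimizer $x^{(t)}$ of $L(\lambda,\cdot)$ (the *oracle*).
2. Set $a_v\leftarrow0$ at the inputs. For every other vertex $w$ in topological order, set $a_e\leftarrow a_v+delay_e(x^{(t)})$ for all entering edges $e=(v,w)$, and
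$$a_w\leftarrow\max_e a_e\quad\text{(MAX)}\qquad\text{or}\qquad a_w\leftarrow\sum_e p_ea_e\quad\text{(MEAN)}.$$
3. Set $\mu_o\leftarrow\mu_o(a_o/T)^{k_t}$ for all outputs $o$, and $\lambda_e\leftarrow\lambda_e(a_e/a_w)^{k_t}$ for all edges $e=(v,w)$.
4. Visit the vertices $w\notin V_{\rm in}$ in reverse topological order. Unless $w$ is an output, set $\mu_w$ to its current outflow. Scale the multipliers entering $w$ by a common factor so that they sum to $\mu_w$.

Mode MAX is the usual heuristic, and mode MEAN is the repair. Denoting updated values by primes, an iteration with exponent $k$ has the effect

$$\mu_o'=\mu_o\Big(\frac{a_o}{T}\Big)^k,\qquad p_e'=\frac{p_ea_e^k}{\sum_f p_fa_f^k}, \tag{2}$$

where $f$ ranges over the edges with the same head as $e$.

In mode MEAN, induction along the topological order shows that $a_o$ is the $\lambda_P$-weighted mean delay of the paths ending in $o$. This gives

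**Observation 1.** *In mode MEAN, $L(\lambda,x)=power(x)+\sum_{o\in V_{\rm out}}\mu_o(a_o-T)$.*

In both counterexamples $T=1$, and only outputs have more than one entering edge. A path is then determined by its last edge, so it suffices to specify path delays and path multipliers. Moreover, $L$ is separable in the sizes, so sizing the gates one at a time is an exact oracle.

## III. Divergence for continuous gate sizing

**Theorem 2.** *For every $K>0$ there are $\epsilon_0>0$ and a strictly feasible continuous RC instance, with two sizable gates and three paths, that has the following property. Fix any exponents $k_t\in(0,K]$ with $\sum_tk_t=\infty$. Then, for Lebesgue-almost every initial flow, infinitely many iterates of Algorithm 1 in mode MAX have power above $(1+\epsilon_0)\mathrm{OPT}$ or a path delay above $(1+\epsilon_0)T$.*

### A. The Circuit

A fixed driver feeds a gate of size $x$ and, through an ideal buffer, a gate of size $z$, where $x,z\in[1/2,2]$. Paths 1 and 2 pass through the first and second gate, respectively, and merge at one output. Path 3 leads through the second gate to another output. For small $\sigma,\delta>0$, the path delays and the power are

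$$\begin{aligned}d_1&=1+\delta(x+2/x-3), & d_3&=d_2-\delta\sigma^2,\\ d_2&=1+\delta(x+\sigma/z-1-\sigma), & power&=\delta\big((1-2\sigma)x+\sigma^2z\big).\end{aligned}$$

Taking $z=2$ and $x$ slightly above 1 shows strict feasibility. The oracle returns

$$x=\sqrt{\frac{2\lambda_1}{1-2\sigma+\lambda_1+\lambda_2+\lambda_3}},\qquad z=\sqrt{\frac{\lambda_2+\lambda_3}{\sigma}}, \tag{3}$$

each clipped to $[1/2,2]$. The multipliers $(1-\sigma,\sigma,0)$ give $x=z=1$ and $d_1=d_2=1>d_3$. By complementary slackness, $(1,1)$ is the unique optimum.

The difficulty is that path 2 carries little weight. When it fails, the multiplier of its output grows, and almost all of the increase lands on path 1. This enlarges $x$, which slows path 2 further. The slowly vanishing weight of path 3 ensures that this feedback is triggered.

### B. Dynamics Near the Optimum

We use the coordinates

$$\varphi=\ln(\lambda_1+\lambda_2),\qquad\theta=\ln\frac{(1-\sigma)\lambda_2}{\sigma\lambda_1},\qquad m=\lambda_3,$$

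and the quantities

$$D=\frac{\ln d_2-\ln d_1}{\delta},\quad Y=-\frac{\ln d_1+\ln d_2}{\delta},\quad f=\sigma^2m,\quad W=|D|+|Y|+f.$$

Let $\eta=\delta k_t$, and let $\Delta$ denote the change in one iteration. All $O(\cdot)$ constants in this section are absolute. We first choose $\sigma$ sufficiently small. Next we choose $\delta$ so that $\delta$ and $\delta K$ are sufficiently small. Finally we choose a sufficiently small open ball $\Omega$ around $(\varphi,\theta,m)=0$.

By (2), in $\Omega$ we have

$$\Delta\varphi=\eta\,\frac{|D|-Y}{2},\qquad\Delta\theta=\eta D,\qquad\Delta m=-\eta f\,(1+O(\sigma^2)).$$

Differentiating (3) at the origin gives

$$2\,\mathrm d\ln x=\mathrm d\varphi-\sigma\,\mathrm d\theta-\frac{\mathrm d\varphi+\mathrm dm}{2-2\sigma},\qquad 2\,\mathrm d\ln z=\mathrm d\varphi+(1-\sigma)\,\mathrm d\theta+\frac{\mathrm dm}{\sigma}.$$

At this point also $\mathrm dY=\sigma\,\mathrm d\ln z$ and $\mathrm dD=2\,\mathrm d\ln x-\mathrm dY$. The derivatives are continuous, so by the mean value theorem every iteration that starts and ends in $\Omega$ satisfies

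$$\Delta D=\eta\Big(\frac{|D|-Y}{4}+f+O(\sigma W)\Big), \tag{4}$$

$$\Delta Y=\eta\Big(\frac\sigma4\,(|D|+2D-Y)-\frac f2+O(\sigma^2W)\Big), \tag{5}$$

$$-2\eta\sigma^2f\le\Delta f\le0. \tag{6}$$

**Lemma 3.** *If a run stays in $\Omega$ from some iteration on, then $D>0$ in all these iterations.*

*Proof.* Let $Z=D-2Y+12f$. By (4)–(6),

$$\Delta Z=\eta\big((|D|-Y)/4+2f+O(\sigma W)\big).$$

Suppose that $Z\ge0$. If $Y\le0$, then $(|D|-Y)/4+2f\ge W/4$. Otherwise $0<Y\le|D|/2+6f$, and

$$(|D|-Y)/4+2f\ge|D|/8+f/2\ge W/14.$$

In both cases $\Delta Z\ge\eta W/15$, which is positive and at least $\eta Z/180$. Since $\sum k_t=\infty$, $Z$ would grow without bound, which is impossible in $\Omega$. Hence $Z<0$ throughout.

Now suppose that $D\le0$ in some iteration. Write $Y=-|D|/2+6f+r$ with $r=-Z/2>0$. Then $W\le3|D|/2+7f+r$, and (4) yields

$$\Delta D=\eta\big(3|D|/8-f/2-r/4+O(\sigma W)\big)\le\eta|D|/2.$$

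Thus $D\le0$ from then on. Furthermore, $|D|+Y=|D|/2+6f+r\ge W/3$, so (5) implies

$$\Delta Y\le-\eta\sigma(|Y|+f)/13. \tag{7}$$

As long as $Y>0$, inequalities (6) and (7) with $\sigma\le1/26$ give $\Delta(Y/f)\le-\eta\sigma/13$. So $Y$ eventually becomes nonpositive. By (7) it then tends to $-\infty$, a contradiction. □

### C. Proof of Theorem 2

In the coordinates $(\varphi,\theta,\ln m)\in\mathbb R^3$, an iteration is the map $\mathrm{id}+\eta F$ with

$$F=\big((|D|-Y)/2,\ D,\ \delta^{-1}\ln d_3\big).$$

By (3), $F$ is globally Lipschitz with an absolute constant. As $\eta\le\delta K$ is small, every iteration is a bi-Lipschitz bijection of $\mathbb R^3$.

On the set $\Omega^+$ of points in $\Omega$ with $D>0$ and $m>0$, the map $F$ is smooth. Its Jacobian has trace

$$\tfrac12\,\partial_\varphi(D-Y)+\partial_\theta D+m\,\partial_m(\delta^{-1}\ln d_3)=\tfrac14+O(\sigma).$$

Hence an iteration multiplies the volume of any measurable subset of $\Omega^+$ by at least $1+\eta/5$.

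Fix $t_0$ and a bounded box. Let $\mathcal A$ be the set of starting points in this box whose runs lie in $\Omega^+$ for all $t\ge t_0$. If $\mathcal A$ had positive volume, the volume of its image after $t$ iterations would grow exponentially in $\sum_{i<t}k_i$. However, on this image $\varphi$ and $\theta$ are bounded, and $|\ln m|$ grows at most linearly in the same sum. So $\mathcal A$ is a null set. By Lemma 3 and a countable union, almost no run eventually stays in $\Omega$.

Suppose the sizes of a run eventually stay in a sufficiently small neighborhood of $(1,1)$. Then $d_3$ stays below a constant less than 1, so $\lambda_3\to0$, and (3) shows that the run eventually stays in $\Omega$. Therefore almost every run leaves this neighborhood infinitely often. The optimum is unique and $X$ is compact. Thus for some $\epsilon_0>0$ the neighborhood contains all sizes with power at most $(1+\epsilon_0)\mathrm{OPT}$ and delays at most $1+\epsilon_0$. □

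## IV. Adaptive rules and discrete libraries

Theorem 2 leaves several remedies open. One could keep the best iterate, average the iterates, or adapt the exponents to the run and to individual edges. We now show that none of these gives a guarantee within the following class.

Call an update rule *slack-driven with spread $\Gamma\ge1$* if every iteration has a step size $k_t>0$ such that

$$\ln\frac{\mu_o'}{\mu_o}=\gamma k_t\ln\frac{a_o}{T},\qquad\ln\frac{\lambda_e'/\lambda_f'}{\lambda_e/\lambda_f}=\gamma k_t\ln\frac{a_e}{a_f} \tag{8}$$

for all outputs $o$ and all edges $e,f$ with a common head. The arrival times are those of mode MAX. Each occurrence of $\gamma$ is a separate number in $[1,\Gamma]$. These numbers and the step sizes may depend arbitrarily on the instance and the history. Algorithm 1 in mode MAX has spread 1.

**Theorem 4.** *For all $\Gamma\ge1$ and $C>1$ there is an RC instance with sizes in an interval $[1,U]$ that is feasible even for cycle time $T/C$ and has the following property. Let $K,R\ge1$, and multiply the power function by a sufficiently large factor $\pi$. Run any slack-driven rule with spread $\Gamma$ and step sizes at most $K$, starting from path multipliers in $[1/R,R]$. Then a fixed gate has size 1 in every iteration, and every solution that gives it size 1 has a path of delay at least $CT$.*

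*The same holds for all libraries $X_g$ that are closed subsets of $[1,U]$ and contain $1$ and $U$.*

Scaling the power up is equivalent to scaling the initial multipliers down. The run therefore starts at the minimum-power solution. Because one gate never moves, no averaging or gate-wise recombination of the iterates can help.

### A. The Circuit

Set $h=4\Gamma\ln C$ and $H=1+70\Gamma^2h$, and define

$$\beta'=e^h-e^{-4h},\qquad\beta=\frac{e^H\beta'}{1-e^{-3h}},\qquad\bar H=\ln(\beta+e^{2h}),$$

$$q=\frac{5\Gamma h}{H}<\frac1{14\Gamma},\qquad q_0=\frac{h}{3\Gamma\bar H},\qquad\nu=3q\Gamma\bar H.$$

Choose $n\ge4$ with $(1+q_0)^{n-2}\ge2$, and choose $\alpha>0$ with

$$4\alpha\le\min\{e^{-3h}-e^{-4h},\ e^{-\nu}-e^{-2\nu},\ C^2-C\}.$$

Finally, let $U=\beta/\alpha$, $b=\ln(10U^2)$, $\delta=\alpha e^{-2b}/(3n+2)$, and $c=\ln(2C/\delta)>b$.

The sizable gates are a ring of registers with sizes $x_1,\ldots,x_n$ (indices modulo $n$), a buffer of size $y$, and one more register of size $z$. All paths begin at a common clock driver with delay $r=\delta(z+\sum_ix_i)\le\alpha$. The path delays are

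$$\begin{aligned}main_i&=r+e^{-2h}+\alpha/x_i+\alpha x_{i-1},\\ side_i&=r+e^{-4h}+\beta'x_i/U,\\ pin_i&=r+e^{-2\nu}+\alpha/x_{i+1}+\alpha x_i,\\ pin_i'&=r+e^{-2\nu}+\beta'x_i/U,\\ victim&=r+e^{-2h}+(C-e^{-2h})/z,\end{aligned}$$

except that $main_1$ has the additional term $(e^h-e^{-2h})/y$. The paths $main_i$ and $side_i$ merge at *ring output* $i$, and every other path has its own output. The scaled power function is

$$\pi\Big(\delta z+\delta\sum_ix_i+(e^h-e^{-2h})y\Big).$$

In circuit terms, register $i$ launches $main_i$. Its two data pins load nets of $main_{i+1}$ and $side_i$, and they are the endpoints of $pin_i$ and $pin_i'$. The buffer has an ideal driver.

Since $\beta\ge\max\{\beta',e^H\}$, the choice of constants gives the following facts.

- **D1** $main_i\ge e^{-2h}$. If $x_{i-1}=1$, then $main_i\le e^{2h}$, and even $main_i\le e^{-h}$ unless $i=1$ and $y<U$. If $y=1$, then $main_1\ge e^h$.
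- **D2** $side_i\le e^{2h}$. If $x_i=1$, then $side_i\le e^{-3h}$. If $x_i=U$, then $side_i\ge e^h$. If $side_i>1$, then $main_{i+1}\ge e^H$.
- **D3** If $x_i=1$, then $pin_i,pin_i'\le e^{-\nu}$.
- **D4** $victim\le C^2$, and $victim\ge C$ if $z=1$. No path delay exceeds $e^{\bar H}$.

For $x_1=\dots=x_n=1$ and $y=z=U$, all delays are at most $e^{-h}\le1/C$, because $\nu\ge h$. It remains to prove that $z=1$ in every iteration.

The mechanism is as follows. While ring output $j$ has the largest multiplier, register $j$ has size $U$. This makes the almost weightless path $side_j$ fail, so that $\mu_j$ keeps growing. It also makes $main_{j+1}$ fail, so that output $j+1$ eventually takes over. The largest multiplier thus grows forever, and it grows faster than the multiplier of the victim.

### B. Phases and Oracle Solutions

We measure *time* by $s=\sum_{i<t}k_i$, and all rates refer to this time. We may assume that $s\to\infty$, since every finite part of a run can be continued with step size $K$. Call $\ell_o=\ln\mu_o$ the *level* of output $o$, and let $\theta_i=\ln(\lambda_{side_i}/\lambda_{main_i})$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\Gamma,C,K,R$. Initially all $\ell_o$ and $\theta_i$ are $O(1)$ in absolute value, and one iteration changes them by $O(1)$.

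Phase 0 begins at time 0. Phase 1 begins at the first time $s_1$ with $\ell_1\ge\ln\pi-b$. For $j\ge1$, phase $j+1$ begins at the first time $s_{j+1}\ge s_j$ with $\ell_{j+1}\ge\ell_j-b$. The *leader* of phase $j\ge1$ is ring output $j$ (modulo $n$), and the leader of phase 0 is ring output 1. Let $top(s)$ be the level of the leader at time $s$.

An iteration of phase $j\ge1$ is *good* if at its beginning

- **G1** $\theta_i\le-b$ for all $i$,
- **G2** $\ln\pi\le\ell_j+b$ and $\ell_{j-1}\le\ell_j+b$, and
- **G3** $\ell_o\le\ell_j-c$ for all outputs $o\notin\{j-1,j,j+1\}$.

**Lemma 5.** *In a good iteration of phase $j$ we have $x_j=U$, $z=1$, and $x_i=1$ for every $i$ with $\ell_i\le\ell_j-c$. Moreover, $y<U$ implies $\ell_1\le\ln\pi+b$.*

*Proof.* Each size $\xi$ enters $L$ through a term $A\xi+B/\xi$. The unique minimizer is $1$ if $B\le A$, and it is $U$ if $B\ge U^2A$. Let $\Lambda$ be the total multiplier of the $3n+1$ outputs. For $x_i$ we have

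$$\begin{aligned}A&=\delta(\pi+\Lambda)+\alpha(\lambda_{main_{i+1}}+\lambda_{pin_i})+\tfrac{\beta'}U(\lambda_{side_i}+\lambda_{pin_i'}),\\ B&=\alpha(\lambda_{main_i}+\lambda_{pin_{i-1}}).\end{aligned}$$

If $\ell_i\le\ell_j-c$, then $B\le2\alpha e^{-c}\mu_j\le\delta\mu_j\le A$. For $z$ we similarly get $B\le Ce^{-c}\mu_j\le\delta(\pi+\Lambda)=A$.

For $i=j$, use G1–G3 and $\ell_{j+1}<\ell_j-b$. They give $B\ge\alpha\mu_j/2$ and

$$A\le\delta(3n+2)e^b\mu_j+4\alpha e^{-b}\mu_j=5\alpha e^{-b}\mu_j\le B/U^2.$$

For $y$ we have $B/A=\lambda_{main_1}/\pi$, and $\lambda_{main_1}\ge\mu_1/2$ by G1. □

### C. Proof of Theorem 4

Let $\tau=(b+c)/h+K$.

*1) Phase 0:* Here $\lambda_{main_1}\le\pi$, so $y=1$ and $\ell_1$ rises at rate at least $h$. Hence $hs\le\ln\pi+O(1)$ throughout the phase.

As long as all other levels are at most $\ln\pi-c$, the estimates in Lemma 5 for size 1 apply with $\pi$ in place of $\mu_j$. Thus $z=1$ and $x_i=1$ for $i\ne1$. Also $x_1=1$ until $\ell_1>\ln\pi-c$, which leaves at most $\tau$ time units in the phase. By D1–D3, the levels of the pin outputs and of the other ring outputs stay below $O(1)$. By D4, the level of the victim is at most $hs/2+O(1)\le\frac12\ln\pi+O(1)$.

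For large $\pi$, the assumption on the levels therefore persists through the phase. Since $\ell_1$ rises at rate at most $2\Gamma h$, we get $s_1=\Omega(\ln\pi)$.

*2) Induction hypothesis:* We claim that every phase $j\ge1$ has the following properties.

(a) All its iterations are good.

(b) $x_{j-1}=1$ except during its first $\tau$ time units, and $x_{j+1}=1$ except during its last $\tau$ time units.

(c) $1+q_0\le s_{j+1}/s_j\le1+q$.

By Lemma 5, property (a) proves the theorem. Assume the claim for the phases $1,\ldots,j-1$. Then $s_j\ge(1+q_0)^{j-1}s_1$, so $j/s_j=O(1/\ln\pi)$. For large $\pi$, terms $O(j)$ are thus negligible against $s_j$, uniformly in $j$.

Consider an initial segment of phase $j$, possibly empty, that consists of good iterations and ends at time $s$. We show that (b) is respected on this segment and that G1–G3 hold at time $s$.

Up to time $s$, the leader has always risen at rate at least $h$. A change of leader lowers $top$ by at most $b$ and raises it by at most $O(1)$. Therefore

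$$top(s'')-top(s')\ge h(s''-s')-O(j)\qquad(0\le s'\le s''\le s). \tag{9}$$

For $j\ge2$, it follows that $\ell_j\ge\ln\pi+\Omega(s_j)$ on the segment. For $j=1$ we have $\ell_j\ge\ln\pi-b$ directly. This is the first half of G2.

*3) The previous leader:* At time $s_j$, the gap $\ell_j-\ell_{j-1}$ is at least $-b$. In each iteration of the segment $x_{j-2}=1$. By D1, $main_{j-1}<1$ unless $j-1\equiv1$ and $y<U$. In this exceptional case $j\ge2$ and $\ell_{j-1}\le\ln\pi+b$, so the gap is $\Omega(s_j)$ both before and after the iteration.

Otherwise there are two cases. If $side_{j-1}\le1$, then $\ell_{j-1}$ does not rise. If $side_{j-1}>1$, then by D2 the level $\ell_j$ rises at rate at least $H$, and $\ell_{j-1}$ at rate at most $2\Gamma h$. In both cases the gap grows at rate at least $h$.

This proves the second half of G2. It also shows that after at most $\tau$ time units the gap stays at least $c$, so that $x_{j-1}=1$. From then on $\ell_j$ rises at rate at most $2\Gamma h$. The same holds in the earlier phases, and thus

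$$top(s_j)\le2\Gamma hs_j+O(j). \tag{10}$$

*4) The next leader:* For a ring output $i\notin\{j-1,j\}$, let $s^i$ be the end of the last phase it led, or $0$ if there is none. At that time $\ell_i\le top(s^i)+O(1)$.

Afterwards $\ell_i$ can rise only if $x_i>1$, or $x_{i-1}>1$, or $i=1$ and $y<U$. By (a) and (b), the first two events occupy only $O(1)$ time before output $i-1$ next becomes leader. By Lemma 5 and G2, the third event cannot lift $\ell_1$ above $\ln\pi+O(1)\le top(s^1)+O(1)$. Together with (9), at time $s'=s_j$ this gives

$$top(s')-\ell_i\ge h(s'-s^i)-O(j). \tag{11}$$

For $i=j+1$ we have $s^i\le s_j/2$ by (c) and the choice of $n$. By D1, no ring output falls at a rate above $2\Gamma h$. With (10), at time $s_j$ we obtain

$$hs_j/2-O(j)\le\ell_j-\ell_{j+1}\le4\Gamma hs_j+O(j).$$

This gap changes by $O(1)$ during the first $\tau$ time units of the segment. Afterwards, by D2 and D4, it shrinks at a rate between $H-2\Gamma h\ge\frac{34}{35}H$ and $\Gamma\bar H$. Consequently $s\le(1+q)s_j$, and the phase cannot end before time $(1+q_0)s_j$. Furthermore, $x_{j+1}>1$ requires a gap below $c$. From then on the segment lasts at most $\tau$ time units, because the phase ends when the gap reaches $b$. This gives the second half of (b).

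*5) The remaining outputs:* Since (b) is respected on the segment, (11) also holds at time $s'=s$ for the ring outputs $i\notin\{j-1,j,j+1\}$. These have $s^i\le s_j/(1+q_0)$, so they lie $\Omega(s_j)$ below the leader.

Each phase $j'\ge1$, including the present segment, has length at most $qs_{j'}$. The starting times of such phases with the same leader at least double. Hence, for each $i$, the total time up to $s$ with $x_i>1$ is at most $2qs+O(j)$. By (8) and D1–D4, at time $s$ we get

$$\begin{aligned}\theta_i&\le-hs+(1+4\Gamma)h\cdot2qs+O(j)\le-\tfrac27hs+O(j),\\ \ell_{pin_i},\ \ell_{pin_i'}&\le-\nu(1-2q)s+\Gamma\bar H\cdot2qs+O(j)\le O(j),\\ \ell_{victim}&\le hs/2+O(1).\end{aligned}$$

As $top(s)\ge hs-O(j)$ by (9), conditions G1 and G3 hold for large $\pi$.

Thus the next iteration is good if it still belongs to phase $j$. Induction over the iterations yields (a), and steps 3 and 4 then yield (b) and (c). □

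### D. Other Criticality Functions

Some implementations replace the power of the criticality by another increasing function of the slack. This does not restore convergence.

**Corollary 6.** *Let $\phi:[1/2,6]\to\mathbb R_{>0}$ be increasing and bi-Lipschitz with $\phi(1)=1$. In step 3 of Algorithm 1, multiply the multiplier of each output and each edge by $\phi(d/T)^{k_t}$, where $d$ is the largest delay of a path through it. Then the conclusion of Theorem 4 holds for this rule with some $C>1$.*

*Proof.* The slopes of $\xi\mapsto\ln\phi(e^\xi)$ lie between $c_1$ and $\Gamma c_1$ for some $c_1>0$ and $\Gamma\ge1$. On the above circuit the rule therefore satisfies (8) with step sizes $c_1k_t$, provided that all path delays lie in $[1/2,6]$. For fixed $\Gamma$ and $C\to1$ we have $h,\nu\to0$ and $e^{\bar H}\to5e/3+1<6$. So the proviso holds when $C$ is close to 1. □

## V. Convergence with mean arrival times

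We now analyze mode MEAN under the following assumptions.

- **A1** $X=[l,u]$ with $0<l\le u$, and the instance is feasible.
- **A2** The functions $power$ and $\ln delay_e$ ($e\in E$) are continuous and convex in $\ln x$, and $power$ is nondecreasing.
- **A3** $0<k_t\le1$ for all $t$.

A2 holds for linear power and posynomial delays, and hence for RC instances. Let $\hat U=power(u)/power(l)$.

By (2), A3, and the concavity of $\xi\mapsto\xi^k$, every edge $e=(v,w)$ satisfies

$$\frac{p_e'}{p_e}=\frac{(a_e/a_w)^k}{\sum_fp_f(a_f/a_w)^k}\ge\Big(\frac{a_e}{a_w}\Big)^k. \tag{12}$$

### A. An Inequality for Each Path

The update of $p_e$ depends on mean arrival times, which mix many paths. The key step is to choose weights along a single path so that all these arrival times cancel.

**Lemma 7.** *Let $P\in\mathscr P$ have edges $e_1,\ldots,e_r$ and end in $o$. Let $b_1,\ldots,b_r>0$ sum to 1, and put $B_i=b_1+\dots+b_i$. An iteration in mode MEAN with sizes $x$ and exponent $k\le1$ satisfies*

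$$\ln\frac{\mu_o'}{\mu_o}+\sum_{i=1}^rB_i\ln\frac{p'_{e_i}}{p_{e_i}}\ \ge\ k\sum_{i=1}^rb_i\ln\frac{delay_{e_i}(x)}{b_iT}.$$

*Proof.* Let $e_i=(v_{i-1},v_i)$. Define $\psi_0=0$ and $\psi_i=B_i\ln(a_{v_i}/B_i)$ for $i\ge1$. Since $a_{e_i}=a_{v_{i-1}}+delay_{e_i}(x)$, concavity of the logarithm gives

$$B_i\ln\frac{a_{e_i}}{B_i}\ge\psi_{i-1}+b_i\ln\frac{delay_{e_i}(x)}{b_i}.$$

Subtract $\psi_i$, sum over $i$, and use $\psi_r=\ln a_o$ to obtain

$$\sum_iB_i\ln\frac{a_{e_i}}{a_{v_i}}\ge\sum_ib_i\ln\frac{delay_{e_i}(x)}{b_i}-\ln a_o.$$

Now add $\ln(a_o/T)$, multiply by $k$, and apply (2) and (12). □

### B. Number of Iterations

Let $\lambda^{(t)}$ be the flow at the beginning of iteration $t$, and set

$$M_t=T\sum_{o\in V_{\rm out}}\mu_o^{(t)},\qquad\omega=T\min_{P\in\mathscr P}\lambda_P^{(0)}.$$

The *uniform start* gives every path the weight $power(l)/(T|\mathscr P|)$. Its edge multipliers are obtained by counting paths in one forward and one backward pass.

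**Theorem 8.** *Assume A1–A3, and let $0\le\epsilon\le1/2$. Run $I$ iterations in mode MEAN with an oracle that is only required to achieve $L(\lambda^{(t)},x^{(t)})\le(1+\epsilon)\mathrm{OPT}$. Let $S=\sum_{t<I}k_t$, and define $\hat x\in X$ by $\ln\hat x=\frac1S\sum_{t<I}k_t\ln x^{(t)}$. Then*

$$power(\hat x)\le(1+\epsilon)\mathrm{OPT}+\frac{M_0}{S},\qquad\max_{P\in\mathscr P}\ln\frac{delay_P(\hat x)}{T}\le\frac1S\ln\frac{M_0+2S\cdot\mathrm{OPT}}{\omega}.$$

*In particular, for $\epsilon>0$, $k_t=1$ and the uniform start, $I=O(\epsilon^{-1}\log(|\mathscr P|\hat U/\epsilon))$ iterations give power at most $(1+2\epsilon)\mathrm{OPT}$ and path delays at most $(1+\epsilon)T$.*

*Proof.* From $\xi^k-1\le k(\xi-1)$ and Observation 1 we get

$$M_{t+1}-M_t\le k_t\sum_o\mu_o^{(t)}(a_o-T)=k_t\big(L(\lambda^{(t)},x^{(t)})-power(x^{(t)})\big).$$

Summing over $t$ and using A2 yields

$$S\cdot power(\hat x)+M_I\le M_0+\sum_{t<I}k_tL(\lambda^{(t)},x^{(t)}). \tag{13}$$

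This proves the power bound, and it shows that $M_I\le M_0+2S\cdot\mathrm{OPT}$.

Fix a path $P$, and choose $b_i=delay_{e_i}(\hat x)/delay_P(\hat x)$. Sum Lemma 7 over all iterations with these same numbers $b_i$. The left side telescopes. Since $p^{(I)}_{e_i}\le1$ and $B_i\le1$, it is at most

$$\ln\frac{\mu_o^{(I)}}{\mu_o^{(0)}}+\sum_i\ln\frac1{p^{(0)}_{e_i}}=\ln\frac{\mu_o^{(I)}}{\lambda_P^{(0)}}\le\ln\frac{M_I}{\omega}.$$

By A2, the right side is at least

$$S\sum_ib_i\ln\frac{delay_{e_i}(\hat x)}{b_iT}=S\ln\frac{delay_P(\hat x)}{T}.$$

This proves the delay bound.

For the uniform start, $M_0=power(l)\le\mathrm{OPT}\le\hat UM_0$ and $\omega=M_0/|\mathscr P|$. With $k_t=1$ the delay bound is at most $I^{-1}\ln(|\mathscr P|(1+2I\hat U))$, and the last claim follows. □

### C. Convergence Without Averaging

**Lemma 9.** *Under A1–A3 and with an exact oracle, no iteration in mode MEAN decreases $dual(\lambda)$.*

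*Proof.* Let $x$ minimize $L(\lambda,\cdot)$, let $d_e=delay_e(x)$, and let $\lambda'$ be the updated flow. Take any $\tilde x\in X$ and put $\zeta_e=\ln(delay_e(\tilde x)/d_e)$. By A2, at the point with logarithm $(1-s)\ln x+s\ln\tilde x$ the function $L(\lambda,\cdot)$ is at most

$$(1-s)\,power(x)+s\,power(\tilde x)+\sum_e\lambda_ed_e\exp(s\zeta_e)-T\sum_o\mu_o.$$

At $s=0$ this expression equals the minimum $L(\lambda,x)$. Its derivative there is therefore nonnegative:

$$power(\tilde x)+\sum_e\lambda_ed_e\zeta_e\ge power(x).$$

Let $r_e=\ln(\lambda_e'/\lambda_e)$ and $r_w=\ln(\mu_w'/\mu_w)$. Since $\lambda_e'\,delay_e(\tilde x)\ge\lambda_ed_e(1+r_e+\zeta_e)$, we obtain

$$L(\lambda',\tilde x)-L(\lambda,x)\ge\sum_e\lambda_ed_er_e-T\sum_o(\mu_o'-\mu_o). \tag{14}$$

Consider the edges entering a vertex $w$. Inequality (12) and the convexity of $\xi\ln\xi$ give

$$\sum_e\lambda_ea_e(r_e-r_w)\ge k\mu_w\sum_ep_ea_e\ln\frac{a_e}{a_w}\ge0,$$

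so $\sum_e\lambda_ea_er_e\ge\mu_wa_wr_w$. For the edges leaving an inner vertex $v$, concavity of the logarithm gives $\sum_e\lambda_er_e\le\mu_vr_v$. Substitute $d_e=a_e-a_v$ for $e=(v,w)$, and recall that $a_v=0$ at the inputs. The terms of the inner vertices cancel, leaving

$$\sum_e\lambda_ed_er_e\ge\sum_o\mu_oa_or_o.$$

With $\xi_o=a_o/T$, the right side of (14) is thus at least $T\sum_o\mu_o(k\xi_o\ln\xi_o-\xi_o^k+1)$. This is nonnegative, because $\xi^k-1\le k(\xi-1)\le k\xi\ln\xi$. □

**Theorem 10.** *Assume A1–A3, $\sum_tk_t=\infty$, an exact oracle, and linear power with positive coefficients. From every positive initial flow, in mode MEAN, $dual(\lambda^{(I)})$ increases to $\mathrm{OPT}$ and $x^{(I)}$ converges to the optimum $x^*$. If the instance is strictly feasible, then $\mathrm{OPT}-dual(\lambda^{(I)})$ and $\|\ln x^{(I)}-\ln x^*\|_2^2$ are both $O(S^{-1}\log S)$ as $S=\sum_{t<I}k_t\to\infty$. The constants depend on the instance and the start.*

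*Proof.* Let $V(\epsilon)$ be the optimum power for cycle time $Te^\epsilon$. Let $\epsilon_I=O(S^{-1}\log S)$ be the delay bound of Theorem 8. By (13) and Lemma 9,

$$dual(\lambda^{(I)})\ge power(\hat x)-M_0/S\ge V(\epsilon_I)-M_0/S.$$

Compactness of $X$ gives $V(\epsilon_I)\to\mathrm{OPT}$. By A2 the logarithm of each path delay is convex in $\ln x$, so $V$ is convex. Under strict feasibility, $V$ is also finite near 0. Then $V(\epsilon_I)\ge\mathrm{OPT}-O(\epsilon_I)$.

Finally, the power term makes $L(\lambda,\cdot)$ strongly convex in $\ln x$, with a modulus $2c_0>0$ that is independent of $\lambda$. Hence

$$c_0\|\ln x^{(I)}-\ln x^*\|_2^2\le L(\lambda^{(I)},x^*)-dual(\lambda^{(I)})\le\mathrm{OPT}-dual(\lambda^{(I)}).\qquad\square$$

### D. Running Time in the RC-Delay Model

Steps 2–4 of Algorithm 1 take $O(|E|)$ arithmetic operations. For the oracle we use local resizing, whose linear convergence goes back to Chu and Wong [4].

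**Corollary 11.** *Consider continuous feasible RC instances in which the fan-out, $\hat U$, and all ratios $u_g/l_g$ are bounded by constants. Suppose that $\alpha_e\ge\chi(\alpha_e+\sum_{g'}\gamma_{eg'}u_{g'})$ in (1) for all $e$ and a constant $\chi>0$. Then, for $0<\epsilon\le1/2$, mode MEAN finds a solution with power at most $(1+2\epsilon)\mathrm{OPT}$ and delays at most $(1+\epsilon)T$ in $O(|E|\,I\log I)$ arithmetic operations, where $I=\Theta(\epsilon^{-1}\log(|\mathscr P|/\epsilon))$.*

*Proof.* Use $k_t=1$ and the uniform start. As a function of a single size, $L$ equals $A_gx_g+B_g/x_g$ plus a constant. One sweep simultaneously replaces every $x_g$ by $\sqrt{B_g/A_g}$, clipped to $[l_g,u_g]$. It takes $O(|E|)$ operations, counting square roots as such.

Gates with $B_g=0$ are set to $l_g$. For the others, $\ln A_g$ is 1-Lipschitz and $\ln B_g$ is $(1-\chi)$-Lipschitz in the maximum norm on $\ln x$. So a sweep is a contraction with factor $1-\chi/2$, for every $\lambda$. Its fixed point is the minimizer of $L$.

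After $O(\log(I/\epsilon))=O(\log I)$ sweeps, every monomial is within a factor $1+\epsilon/(2I+2)$ of its value at the minimizer. By (13), applied to the preceding iterations, the posynomial $L+M_t$ has minimum at most $\mathrm{OPT}+M_t\le(2I+2)\mathrm{OPT}$. The oracle error is therefore at most $\epsilon\cdot\mathrm{OPT}$, and Theorem 8 applies. □

## VI. Comparison to resource sharing

In the algorithm of [6], the weight of a path depends only on its own accumulated delay. In mode MAX, a failing path raises the multiplier of its output, and the projection passes this increase on to the paths that are already heavy. Both counterexamples exploit this effect. They show that the guarantee of [6] does not extend to the heuristic, although both methods are multiplicative.

In mode MEAN, a light failing path first gains share at its merge points. It influences the output multiplier only in proportion to that share. The multiplier of a failing output may therefore decrease, which (8) forbids.

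Compared with the bounds of [6], Theorem 8 reduces the dependence of the number of oracle calls on $1/\epsilon$ from quadratic to almost linear. It removes the width and the search over power budgets, and $\hat U$ enters only logarithmically. Under the assumptions of Corollary 11, the dependence of the total running time on $1/\epsilon$ drops from cubic to almost linear. In return, we need log-convex delays, whereas [6] allows general convex delays.

## VII. Conclusion

The customary multiplicative update with proportional projection is not a correct algorithm for convex gate sizing. It can fail to converge from almost every start. From small initial multipliers it can miss the cycle time by any factor forever, and so can every slack-driven variant of bounded spread. Replacing the maximum in the arrival time propagation by a weighted mean gives a convergent method for the continuous problem, with an explicit iteration bound and the same work per iteration.

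Our results concern the multiplier loop. Complete sizing tools add slack safeguards and greedy post-processing, which we have not analyzed, and we report no experiments. It remains open how mode MEAN behaves for exponents above 1 and how well it performs on discrete industrial libraries.
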